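# Spectral truncation versus discretization for the Gaussian kernel on algebraic boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We consider the Gaussian kernel on an oval $\Gamma$ of a smooth real plane curve of degree $d$, transversal to the line at infinity. For a measure $\nu$ on $\Gamma$, we compare the integrated mean square error of the best $n$-point design on $\Gamma$ with that of the $n$-term spectral truncation. The largest ratio over all $\nu$ is bounded if $d=2$, is of order $\sqrt n$ if $d=3$, and is of order $n$ if $d\geqslant4$. The upper bounds hold for all $n$ and the lower bounds for $n\equiv3 \pmod 4$, with constants depending on $\Gamma$ and on the length-scale. Among these boundaries, ellipses are the only ones on which points match truncation up to a constant for every measure.

**Résumé.** — Pour le noyau gaussien sur un ovale d'une courbe plane lisse de degré $d$, transverse à la droite à l'infini, nous comparons le meilleur plan à $n$ points et la troncature spectrale à $n$ termes. Le plus grand rapport des erreurs, sur toutes les mesures, est borné si $d=2$, d'ordre $\sqrt n$ si $d=3$ et d'ordre $n$ si $d\geqslant4$. Les minorations sont établies pour $n\equiv3\pmod 4$.

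## Contents

1. Introduction
2. Truncation and discretization
3. The Gaussian kernel on an algebraic curve
4. The conic case
5. Lower bounds
6. The cubic case
7. Examples

## 1. Introduction

A boundary condition in a kernel-based interpolation model is an infinite set of data, which has to be replaced in practice by $n$ linear functionals. Gauthier and Bay [7] choose a measure $\nu$ on the boundary and keep the first $n$ eigenfunctions of the associated integral operator. They show that this *truncation* is optimal for the integrated mean square error (IMSE), and note that $\nu$ can be used to tune the precision along the boundary. The usual alternative is *discretization* at $n$ points. For the Gaussian kernel on a circle and $n=31$, the errors computed in [7, Section 7.5.3] differ only by a factor of about $1.68$. We ask how much truncation can gain over the best discretization, and how this depends on the boundary.

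For an arbitrary kernel the ratio is at most $n+1$, and this is sharp [3] (see [2] for the continuous setting). Constant factors are available with oversampling [8, 13], but doubling the number of points is costly when the spectrum decays very fast. Without oversampling, Dereziński, Khanna and Mahoney [4] obtain a constant under two-sided polynomial decay of the eigenvalues; their bound for geometric decay is again of order $n$. Melkman and Micchelli [14] show that points are exactly optimal for totally positive kernels on an interval, but for the operator norm instead of the IMSE. Altschuler and Parrilo [1] bound the approximate rank of smooth kernels on algebraic varieties.

We determine the order of the worst ratio for the Gaussian kernel on ovals of smooth algebraic curves transversal at infinity (Theorem 2.1). It is $1$ for conics, $\sqrt n$ for cubics and $n$ in higher degree, the lower bounds being proved for $n\equiv3\pmod 4$. The behavior observed on the circle thus persists, up to a constant, for all $n$ and $\nu$. It is nevertheless exceptional: on convex quartics arbitrarily close to the circle, suitably chosen measures produce the largest order possible for any kernel. The obstruction is the genus of the complexified boundary.

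Section 2 states the result. Section 3 identifies the restricted Hilbert space with a space of holomorphic functions on the complex curve. Conics are treated in Section 4, the lower bounds in Section 5, and the upper bound for cubics in Section 6. Section 7 gives examples.

## 2. Truncation and discretization

### 2.1. Context and notations

Let $p$ be a real polynomial of degree $d$ in two variables, let $\mathcal C=\{z\in\mathbb C^2:p(z)=0\}$, and let $\overline{\mathcal C}$ be its projective closure. We assume throughout that:

C-i. $\overline{\mathcal C}$ is smooth and meets the line at infinity in $d$ distinct points $P_1,\dots,P_d$;

C-ii. $\Gamma$ is an *oval*, that is, a compact connected component of $\mathcal C\cap\mathbb R^2$.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) on $\Gamma$ of $K(x,y)=e^{-\|x-y\|^2/\sigma^2}$. For a finite positive measure $\nu$ on $\Gamma$, we denote by $\|\cdot\|_\nu$ the norm of $L^2(\nu)$, and by $\lambda_1(\nu)\geqslant\lambda_2(\nu)\geqslant\cdots$ the eigenvalues of the integral operator of $K$ on $L^2(\nu)$. For a finite design $X\subset\Gamma$, let $\mathrm{Err}(X,\nu)$ be the integral of the conditional variance given the values on $X$. We have

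$$\mathrm{Err}(X,\nu)=\int_\Gamma\ \sup_{\|f\|_{\mathcal H}\leqslant1,\ f|_X=0}|f(x)|^2\,d\nu(x),\qquad \lambda_k(\nu)=\max_{\dim V=k}\ \min_{f\in V\setminus\{0\}}\frac{\|f\|_\nu^2}{\|f\|_{\mathcal H}^2}.\tag{2.1}$$

We set

$$\mathrm{Err}^{dis}_n(\nu)=\inf_{|X|\leqslant n}\mathrm{Err}(X,\nu),\qquad \mathrm{Err}^{trc}_n(\nu)=\sum_{k>n}\lambda_k(\nu),\qquad \mathcal R_n=\sup_\nu\frac{\mathrm{Err}^{dis}_n(\nu)}{\mathrm{Err}^{trc}_n(\nu)}\geqslant1 .$$

The supremum is over measures with more than $n$ support points; for the others both errors vanish.

### 2.2. Main result

**Theorem 2.1.** — *Assume C-i and C-ii, fix $\sigma>0$, and let*

$$\gamma=0\ \text{ if } d=2,\qquad \gamma=\tfrac12\ \text{ if } d=3,\qquad \gamma=1\ \text{ if } d\geqslant4 .$$

*There are constants $c,C>0$, depending only on $\Gamma$ and $\sigma$, such that:*

1. *$\mathcal R_n\leqslant Cn^\gamma$ for all $n\geqslant1$;*
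2. *$\mathcal R_n\geqslant cn^\gamma$ for all $n\equiv3\pmod4$;*
3. *there is a single measure $\nu$ with $\mathrm{Err}^{dis}_n(\nu)\geqslant cn^\gamma\,\mathrm{Err}^{trc}_n(\nu)>0$ for infinitely many $n$.*

From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Gamma$ and $\sigma$, and we write $N=n+1$.

### 2.3. Some preliminary remarks

*Remark 2.2.* — We recall the volume sampling bound $\mathcal R_n\leqslant n+1$ of [3]. Let $D_k$ be the Gram determinant of $k$ points and $e_k$ the $k$-th elementary symmetric function of the eigenvalues. Then $\int D_k\,d\nu^{k}=k!\,e_k$ and $\int D_n(X)\,\mathrm{Err}(X,\nu)\,d\nu^n=\int D_{n+1}\,d\nu^{n+1}$. Since $e_{n+1}\leqslant e_n\mathrm{Err}^{trc}_n$, the bound follows. This proves assertion 1 for $d\geqslant4$, and allows us to assume that $N$ is large.

*Remark 2.3.* — Both errors are infima of $\int\operatorname{dist}(K(x,\cdot),V)^2d\nu(x)$ over families of subspaces $V$. The integrands are uniformly bounded and equicontinuous, so both errors are weakly continuous in $\nu$. In particular, $\mathcal R_n$ is unchanged if one only considers smooth positive densities.

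*Remark 2.4.* — Formulas (2.1) remain valid for complex-valued functions. They show that an equivalent Hilbert norm changes both errors by bounded factors. After a dilation we may take $\sigma^2=2$. Absorbing $e^{-\|x\|^2}$ into $\nu$, we may then replace $K$ by $e^{x\cdot y}$, the kernel of the Fock space $\mathcal F$ of entire functions on $\mathbb C^2$ with squared norm $\pi^{-2}\int|f|^2e^{-|z|^2}$.

## 3. The Gaussian kernel on an algebraic curve

We use the classical theory of compact Riemann surfaces [6]: the Riemann–Roch and Abel theorems, and the existence of differentials and harmonic functions with prescribed singularities.

### 3.1. An equivalent norm

Let $v_i\in\mathbb C^2$ be a unit vector with direction $P_i$, and let $s_i(z)=\langle z,v_i\rangle$ (Hermitian product, linear in $z$). Conjugation permutes the $P_i$. We write $\overline{P_i}=P_{\bar\imath}$ and choose $v_{\bar\imath}=\overline{v_i}$.

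By C-i, $1/s_i$ is a local coordinate at $P_i$, and $z-s_iv_i$ is bounded near $P_i$. For a large fixed $R_0$, the punctured neighborhoods $E_i=\{|s_i|>R_0\}$ of the $P_i$, called *ends*, are disjoint and far from $\Gamma$. There is $\beta<1$ with $|s_i|\leqslant\beta|s_j|$ on $E_j$ for $j\neq i$. Let $\mathcal B$ be the space of holomorphic functions on $\mathcal C$ such that

$$\|f\|^2=\sum_i\|f\|_{E_i}^2<\infty,\qquad \|f\|_{E_i}^2=\frac1\pi\int_{E_i}|f|^2e^{-|s_i|^2}dA(s_i).$$

By the maximum principle, $\mathcal B$ is a RKHS. The next lemma is in the spirit of the extension theorem of [15]; we give a direct proof.

**Lemma 3.1.** — *Restriction to $\mathcal C$ maps $\mathcal F$ continuously onto $\mathcal B$.*

*Proof.* — For $\xi\perp v_i$, the pointwise bound in the one-variable Fock space gives

$$|f(sv_i+\xi)|^2\leqslant \frac{e^{|\xi|^2}}\pi\int_{v_i^\perp}|f(sv_i+\xi')|^2e^{-|\xi'|^2}dA(\xi').$$

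On $E_i$ the component $\xi$ is bounded. Integration in $s$ proves continuity.

Let $\pi_Lf$ be the family of Laurent coefficients $f_{i,k}$, $k>L$, of $f$ on the ends, with squared norm $\sum k!|f_{i,k}|^2$. The map $\pi_L$ is bounded on $\mathcal B$, uniformly in $L\geqslant0$. Let $J$ send such a family to $\sum f_{i,k}s_i^k\in\mathcal F$. For $j\ne i$ we have $\|s_i^k\|^2_{E_j}\leqslant\beta^{2k}k!$, so $\pi_LJ=\mathrm{Id}+O(\beta^L)$ is invertible for large $L$.

Hence any $f\in\mathcal B$ differs from the restriction of an element of $\mathcal F$ by a function with at most poles at the $P_i$. Since $\mathcal C$ is smooth, such a function is the restriction of a polynomial. □

Restriction from $\mathcal B$ to $\Gamma$ is injective. By the open mapping theorem and Remark 2.4, we may therefore compute (2.1) in $\mathcal B$. We do so in Sections 5 and 6.

### 3.2. Adapted triples

Consider a triple $(T,m,a)$, where $T=\{t_1,\dots,t_N\}\subset\Gamma$, $m\in\mathbb N^d$ has sum $N$, and $a\in\mathbb C^d$. There is a harmonic function $U$ on $\mathcal C\setminus T$, unique up to a constant, with singularity $\log|t-t_j|$ at $t_j$ (in a local coordinate $t$) and such that, on $E_i$,

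$$U=m_i\log|s_i|+\operatorname{Re}(a_is_i)+b_i+\operatorname{Re}(c_i/s_i)+O\big((N+|a|)/|s_i|^2\big).\tag{3.1}$$

Indeed, fix $o\in\Gamma$, and let $G_\tau$ be the harmonic function on $\overline{\mathcal C}\setminus\{\tau,o\}$ with logarithmic singularities of coefficients $1$ at $\tau$ and $-1$ at $o$. Then $U=\sum_jG_{t_j}+G^{m,a}$, where $G^{m,a}$ is real-linear in $(m,a)$. This gives the remainder in (3.1). With the normalization $\sum b_i=0$, it also gives

$$(b,c)=\sum_j\phi(t_j)+(\text{a real-linear function of }(m,a)),\tag{3.2}$$

with $\phi$ real-analytic on $\Gamma$. In particular $|b|+|c|\lesssim N+|a|$.

A *multiplicative function* is a multivalued meromorphic function whose determinations differ by constants of modulus one; these constants form its *character*. Let $q$ be the multiplicative function on $\mathcal C$ with $|q|=e^U$. It has simple zeros on $T$, has no other zero, and is single-valued on each end. It is a function of Baker–Akhiezer type [12]. We define the *weights*

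$$w_i=m_i!\,e^{2b_i}.$$

Adding a constant to $U$ multiplies them by a common factor.

**Definition 3.2.** — *The triple is* adapted *if, for all $i$,*

$$m_i\geqslant N/(2d),\qquad |a_i|\lesssim1,\qquad |c_i+m_i\overline{a_i}|\lesssim\sqrt N .$$

**Lemma 3.3.** — *For an adapted triple and large $N$:*

1. *if $|r|\leqslant A|s_i|^k$ on $E_i$, with $0\leqslant k\leqslant d$, then $\|qr\|^2_{E_i}\lesssim A^2w_iN^k$;*
2. *for every $f\in\mathcal B$, there is a circle $|s_i-\overline{a_i}|=\rho$, with $\rho\asymp\sqrt N$, on which the mean of $|f/q|$ is $\lesssim\|f\|/\sqrt{w_i}$.*

*Proof.* — We omit the index $i$. For $R_0<|s|\leqslant\delta\sqrt N$, (3.1) gives $|q|^2\leqslant we^{O(N)}(\delta^2N)^m/m!$. This is at most $we^{-N}$ for a small fixed $\delta$. For $|s|\geqslant\delta\sqrt N$, we compare (3.1) with the expansion of $m\log|s-\bar a|$ and obtain

$$|q|^2e^{-|s|^2}\asymp w\,\frac{|s-\bar a|^{2m}e^{-|s-\bar a|^2}}{m!}.$$

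Integration proves the first assertion. On the annulus $\sqrt m\leqslant|s-\bar a|\leqslant\sqrt m+1$, whose area is $\asymp\sqrt N$, the right side is $\asymp w/\sqrt N$. The mean of $|f/q|^2$ over this annulus is thus $\lesssim\|f\|^2/w$, which proves the second assertion. □

## 4. The conic case

Here the design is read off from the truncation itself. Eigenvalues of compressed multiplication operators are used as nodes in [16], and the zeros of para-orthogonal polynomials [9] are the polynomial model of our construction.

**Proposition 4.1.** — *Consider on the unit circle a kernel $\sum_{k\in\mathbb Z}g_k\zeta^k\overline{\zeta'}^k$, with $g_{-k}=g_k>0$ and $g_0g_{j+k}\leqslant g_jg_k$ for $j,k\geqslant0$. If $\mathsf s=\sum_{k\in\mathbb Z}\sqrt{g_k/g_0}$ is finite, then for all $\nu$ and $n$,*

$$\mathrm{Err}^{dis}_n(\nu)\leqslant(1+\mathsf s^2)\,\mathrm{Err}^{trc}_n(\nu).$$

*Proof.* — Let $P$ be the orthogonal projection of complex $L^2(\nu)$ onto the span $V$ of the first $n$ eigenfunctions. Let $A$ be the multiplication by $\zeta$. Write $PA|_V=MH$, with $M$ unitary on $V$ and $H\geqslant0$, and let $X$ be the spectrum of $M$.

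For $v\in L^2(\nu)$, decompose $v=x+y$ and $Av=x'+y'$ along $V\oplus V^\perp$. Since $A$ is unitary, $x'=MHx+PAy$ and $x=HM^*x'+PA^*y'$. Hence

$$(\mathrm{Id}+H)(M^*x'-x)=M^*PAy-PA^*y',\qquad\text{so that}\qquad\|x'-Mx\|_\nu\leqslant\|y\|_\nu+\|y'\|_\nu.\tag{4.1}$$

Put $\alpha_k=\|\zeta^k-P\zeta^k\|_\nu$ and $\delta_k=\|P\zeta^k-M^kP1\|_\nu$. Then $\mathrm{Err}_n^{trc}=\sum g_k\alpha_k^2$. The linear predictor $f\mapsto f(M)P1$ only uses $f|_X$, so

$$\mathrm{Err}(X,\nu)\leqslant\sum_kg_k\|\zeta^k-M^kP1\|_\nu^2=\mathrm{Err}^{trc}_n+\sum_kg_k\delta_k^2 .$$

We have $\delta_0=0$. For $k\geqslant1$, (4.1) gives $\delta_k\leqslant\alpha_0+2\alpha_1+\dots+2\alpha_{k-1}+\alpha_k$. With $\beta_0=\sqrt{g_0}\,\alpha_0/2$ and $\beta_j=\sqrt{g_j}\,\alpha_j$ for $j\geqslant1$, we deduce

$$\sqrt{g_k}\,\delta_k\leqslant\beta_k+2\sum_{l=1}^k\sqrt{g_l/g_0}\;\beta_{k-l}.$$

Young's inequality yields $\sum_{k\geqslant1}g_k\delta_k^2\leqslant\mathsf s^2\sum_{j\geqslant0}\beta_j^2$. Negative indices are treated in the same way, and the two bounds add up to at most $\mathsf s^2\,\mathrm{Err}^{trc}_n$. □

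If $d=2$, then $\Gamma$ is an ellipse, which we center at the origin. We parameterize $\mathcal C$ by $z=\zeta v+\zeta^{-1}\bar v$, so that $\Gamma=\{|\zeta|=1\}$. On the two ends, $|s_i|^2=|v|^2|\zeta|^{\pm2}+O(1)$. For $f=\sum f_k\zeta^k$, it follows that

$$\|f\|^2\asymp\sum_k|f_k|^2/g_k,\qquad g_k=|v|^{2|k|}/|k|!\,.$$

These $g_k$ satisfy the assumptions of Proposition 4.1. This proves Theorem 2.1 for $d=2$, assertions 2 and 3 being trivial in this case.

## 5. Lower bounds

In this section $d\geqslant3$. We construct $N$ points whose values satisfy an unusually accurate linear relation, and show that no design of $N-1$ points can take full advantage of it. The relation is an approximate form of the residue identity behind the Cayley–Bacharach theorem [5].

We fix a coordinate disc $D=\{|t|\leqslant2\}$ centered at $o$ and disjoint from the ends. We choose it so that conjugation reads $t\mapsto\bar t$ and the real diameter lies in $\Gamma$.

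### 5.1. Special configurations

**Proposition 5.1.** — *Let $T_0\subset(0,1)$ be finite. For every sufficiently large multiple $N$ of $4$, there is an adapted triple such that:*

1. *$T_0\subset T\subset(0,1)$, and the points of $T$ are at least $1/(4N)$ apart;*
2. *$q$ is single-valued;*
3. *all the weights $w_i$ are equal.*

*Only the threshold on $N$ depends on $T_0$.*

*Proof.* — Choose loops $\ell_1,\dots,\ell_{2g}$ in $\mathcal C\setminus D$ forming a basis of $H_1(\overline{\mathcal C},\mathbb Z)$. For a harmonic function $h$, let $\Pi(h)\in\mathbb R^{2g}$ be the vector of the periods of $*dh$ along them. Then $q$ is single-valued if and only if $\Pi(U)\in2\pi\mathbb Z^{2g}$. Conjugation acts on homology by an integer matrix $M$ with $M^2=\mathrm{Id}$. We set

$$\mathcal W=\ker(\mathrm{Id}+M),\qquad\mathcal Z=\Big\{x\in\mathbb R^d:\ x_{\bar\imath}=x_i,\ \sum x_i=0\Big\}.$$

Conjugation reverses orientation. So, if $h$ is invariant under conjugation, each entry of $(\mathrm{Id}+M)\Pi(h)$ is an integer combination of the fluxes of $h$ around $D$ and around the $P_i$. For $G_\tau$ with $\tau\in(0,1)$ these fluxes vanish, and therefore

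$$\Phi(\tau)=\big(\Pi(G_\tau),\,b(G_\tau)\big)\in\mathcal W\times\mathcal Z .$$

*Step 1: the vectors $\Phi'(\tau)$, $\frac14\leqslant\tau\leqslant\frac34$, span $\mathcal W\times\mathcal Z$.* Let $(\Pi,b)\in\mathcal W\times\mathcal Z$. There is a meromorphic differential $\eta$ with periods $i\Pi$ whose only pole is $t=\frac12$. We may add to it the differential of a meromorphic function with no other pole and with prescribed values at the $P_i$. We can thus arrange that $h=\operatorname{Re}\int\eta$ takes the value $b_i$ at $P_i$.

Averaging $h$ with its image under conjugation preserves the data $(\Pi,b)$. The singular part is then a real combination of the $\operatorname{Re}(t-\frac12)^{-k}$. Up to a constant, $h$ is therefore a combination of the $\partial_\tau^kG_\tau|_{\tau=1/2}$, $k\geqslant1$. This proves the claim.

*Step 2: choice of $m$ and $a$.* We start from $T_0$ together with the first $N-|T_0|$ points $t_j^0$ of the sequence $\frac14+\frac k{2N}$, $k\geqslant1$, which lie at distance at least $N^{-1/2}$ from $T_0$.

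First take $a=0$ and real orders $m_i=N/d+x_i$, with $x\in\mathcal Z$ and $|x|\leqslant N/(3d)$. By Stirling's formula and (3.2), the equality of the weights reads $x\log N=R(x)$, where $R$ is continuous, $\mathcal Z$-valued and $O(N)$. Brouwer's theorem gives a solution $x=O(N/\log N)$.

Since $4$ divides $N$, we can move $m$ by $O(1)$ to a vector of even integers with sum $N$ and $m_{\bar\imath}=m_i$. We then set $a_i=-\overline{c_i}/m_i$. These numbers are bounded, and this choice changes $b$ and $c$ by $O(1)$.

At this stage $U$ is invariant under conjugation, and the $\log w_i$ agree up to $O(\log N)$. The fluxes of $U$ belong to $4\pi\mathbb Z$. Writing $\Pi=\frac12(\mathrm{Id}-M)\Pi+\frac12(\mathrm{Id}+M)\Pi$, we get $\Pi(U)\in\mathcal W+2\pi\mathbb Z^{2g}$. As $\mathcal W$ is a rational subspace, assertions 2 and 3 will hold after adding to $(\Pi,b)$ a suitable vector of $\mathcal W\times\mathcal Z$ of size $O(\log N)$.

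*Step 3: correction of the points.* For $\xi\in\mathcal W\times\mathcal Z$, replace $t_j^0$ by $t_j^0+N^{-1}\langle\xi,\Phi'(t_j^0)\rangle$. This changes $(\Pi,b)$ by $H_N\xi+O(|\xi|^2/N)$, where

$$H_N=\frac1N\sum_j\Phi'(t^0_j)\otimes\Phi'(t^0_j)\longrightarrow2\int_{1/4}^{3/4}\Phi'\otimes\Phi'\,d\tau .$$

The limit is invertible by Step 1. By Brouwer's theorem, the required change is attained with $|\xi|\lesssim\log N$. The separation in assertion 1 holds for large $N$. Finally $c$ changes by $O(\log N)$, so the triple is adapted. □

### 5.2. The two errors

We take such a triple, with $w_i=1$. The form $\varpi=dz_1/\partial_2p$ has neither zero nor pole on $\mathcal C$, and $|\varpi|\asymp|s_i|^{1-d}|ds_i|$ on $E_i$. We define

$$\alpha_j=\operatorname{Res}_{t_j}(\varpi/q)\neq0,\qquad\alpha(f)=\sum_j\alpha_jf(t_j),\qquad\mu=\sum_j|\alpha_j|^2\delta_{t_j}.$$

**Proposition 5.2.** — *We have $\mathrm{Err}^{trc}_n(\mu)\lesssim N^{1-d}$ and $\mathrm{Err}^{dis}_n(\mu)\gtrsim N^{1-d+\gamma}$.*

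*Proof.* — By the residue theorem, $2\pi i\,\alpha(f)$ is the sum of the integrals of $f\varpi/q$ over the circles of Lemma 3.3. Hence $\|\alpha\|^2\lesssim N^{2-d}$. For any measure $\nu=\sum\nu_j\delta_{t_j}$ with all $\nu_j>0$, testing the weighted Gram matrix on the vector $(\alpha_j/\sqrt{\nu_j})$ gives

$$\mathrm{Err}^{trc}_n(\nu)=\lambda_N(\nu)\lesssim N^{2-d}\Big/\sum_j\frac{|\alpha_j|^2}{\nu_j}.\tag{5.1}$$

This proves the first estimate.

Let $\eta_\tau$ be the differential of the third kind with imaginary periods, residue $1$ at $\tau$ and residue $-1$ at $P_1$. For $u\in\mathbb C^N$, put $r_u=\sum u_j\eta_{t_j}/\varpi$. We have $|r_u|\lesssim\|u\|_1$ on $\partial D$ and on $\Gamma\setminus D$. On the ends $|r_u|\lesssim\|u\|_1|s_i|^{d-2}$, and the exponent improves to $d-3$ when $\sum u_j=0$.

Let $X$ have at most $n$ points, and write $\mathrm{Err}(X,\mu)=\varepsilon N^{2-d}$. We must prove that $\varepsilon\gtrsim N^{\gamma-1}$, so we may assume that $\varepsilon$ is smaller than a suitable constant.

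For $\kappa\in\mathbb C$, the function $f=q(\kappa+r_u)$ satisfies $\alpha_jf(t_j)=u_j$, and so $\|f\|_\mu=\|u\|_2$. If it vanishes on $X$, then $\|f\|_\mu^2\leqslant\mathrm{Err}(X,\mu)\|f\|^2$. Lemma 3.3 and $\|u\|_1^2\leqslant N\|u\|_2^2$ then give

$$\|u\|_2^2\lesssim\varepsilon N^{2-d}|\kappa|^2+\varepsilon\|u\|_2^2\qquad\text{if }\textstyle\sum u_j=0,\tag{5.2}$$

$$\|u\|_2^2\lesssim\varepsilon\|u\|_1^2\qquad\text{if }\kappa=0.\tag{5.3}$$

By (5.2), no nonzero element of the $n$-dimensional space $\{qr_u:\sum u_j=0\}$ vanishes on $X$. Thus $|X|=n$, and any data on $X$ can be interpolated from this space. We obtain two functions vanishing on $X$:

$$f=q(1+r_u)\ \text{ with }\textstyle\sum u_j=0,\qquad g=qr_\theta\ \text{ with }\sum\theta_j=1 .$$

By (5.2) and (5.3), $\|u\|_2^2\lesssim\varepsilon N^{2-d}$ and $\|\theta\|_2^2\lesssim\varepsilon\|\theta\|_1^2$.

In particular $\|u\|_1^2\lesssim\varepsilon$, so $|r_u|\leqslant\frac12$ on $\partial D$ and on $\Gamma\setminus D$. Hence $X\subset D$. By Rouché's theorem $f$ has exactly $N$ zeros in $D$, counted with multiplicity: the points of $X$ and one more point $y$.

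The function $(t-y)g/f$ is then holomorphic in $D$, and it is $O(\|\theta\|_1)$ on $\partial D$. By the maximum principle,

$$|t_j-y|\,|\theta_j|\lesssim\|\theta\|_1|u_j| .$$

Consequently $\sum_j|\theta_j|^2\big(1+N^{d-2}|t_j-y|^2\big)\lesssim\varepsilon\|\theta\|_1^2$. The Cauchy–Schwarz inequality and the separation of $T$ finally give

$$1\lesssim\varepsilon\sum_j\frac1{1+N^{d-2}|t_j-y|^2}\lesssim\varepsilon\big(1+N^{2-d/2}\big)\lesssim\varepsilon N^{1-\gamma}.\qquad\square$$

This proves assertion 2 of Theorem 2.1.

### 5.3. A single measure

Start from $\nu_0=0$. Given a finitely supported $\nu_{k-1}$, apply Proposition 5.1 with $T_0=\operatorname{supp}\nu_{k-1}$ and a large $N=N_k\geqslant2|T_0|$. Set $\nu_k=\nu_{k-1}+\epsilon_k\mu$ and $n_k=N_k-1$. For any $\epsilon_k>0$, Proposition 5.2 and (5.1) give

$$\mathrm{Err}^{dis}_{n_k}(\nu_k)\gtrsim\epsilon_kN_k^{1-d+\gamma},\qquad0<\mathrm{Err}^{trc}_{n_k}(\nu_k)\lesssim\epsilon_kN_k^{1-d}.$$

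Adding a positive measure does not decrease $\mathrm{Err}^{dis}_n$, and increases $\mathrm{Err}^{trc}_n$ by at most a constant times its mass. We choose the $\epsilon_k$ so that the total mass added after step $k$ is at most $\epsilon_kN_k^{1-d}$. The limit measure then satisfies assertion 3.

## 6. The cubic case

It remains to prove assertion 1 for $d=3$. By Remark 2.3, we may assume that $\nu$ has infinite support. We first replace $\nu$ by a measure with $N$ atoms, and then remove one point inside an arc of length about $N^{-1/2}$.

The real locus of $\overline{\mathcal C}$ consists of $\Gamma$ and of a second component, on which we fix a finite point $Q$ outside the ends (enlarging $R_0$ if necessary). Thus $\overline{\mathcal C}$ is the quotient of $\mathbb C$ by a rectangular lattice. We denote by $t$ the flat coordinate, in which $\Gamma$ is the real axis.

### 6.1. An adapted quadrature

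Let $\mathcal S_{m,a}$ be the space of holomorphic functions $f$ on $\mathcal C$ such that $fs_i^{-m_i}e^{-a_is_i}$ is bounded on each $E_i$. It is the space of sections of a line bundle of degree $N=\sum m_i$, and has dimension $N$.

Write $f^*(z)=\overline{f(\bar z)}$, $m^*_i=m_{\bar\imath}$ and $a^*_i=\overline{a_{\bar\imath}}$, and define

$$\mathcal U_{m,a}=\{F\in\mathcal S_{m+m^*,a+a^*}:F=F^*\},\qquad\mathcal U^0_{m,a}=\{F\in\mathcal U_{m,a}:F(Q)=0\}.$$

These real spaces have dimensions $2N$ and $2N-1$, and depend continuously on $a$. The first contains $ff^*$ for all $f\in\mathcal S_{m,a}$, hence a function which is positive on $\Gamma\cup\{Q\}$.

A nonzero $F\in\mathcal U^0_{m,a}$ has at most $2N$ zeros. One of them is $Q$, and their number on $\Gamma$ is even. It thus has at most $2N-2$ zeros on $\Gamma$, so $\mathcal U_{m,a}^0$ is a Chebyshev space on $\Gamma$.

We call *rule* for $(m,a)$ a positive measure on $\Gamma$, with at most $N$ atoms, which agrees with $\nu$ on $\mathcal U^0_{m,a}$. The next lemma follows the classical theory of Gaussian quadrature for Chebyshev systems [10].

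**Lemma 6.1.** — *Let $m$ and $m'$ have sum $N$ and entries at least $N/4$.*

1. *Every rule has exactly $N$ atoms.*
2. *There is a rule $\nu'$ for $(m,a)$, with support $T$, such that the function $q$ of $(T,m,a)$ satisfies, with $h=\|q\|_\nu^2$,*

$$\int F\,d\nu=\int F\,d\nu'+h\,\frac{F(Q)}{|q(Q)|^2}\qquad\text{for all }F\in\mathcal U_{m,a}.\tag{6.1}$$

3. *If $T$ and $T'$ support rules for $(m,a)$ and $(m',a)$, the data $(b,c)$ of the two triples differ by $O(1+|m-m'|)$.*

*Proof.* — 1. If the atoms lie among $N-1$ points, take a nonzero $F\in\mathcal U^0_{m,a}$ with double zeros at these points. It has constant sign on $\Gamma$ and $\int F\,d\nu=0$, which is impossible.

2. Let $F_0$ minimize $\int F\,d\nu$ among the $F\in\mathcal U_{m,a}$ with $F\geqslant0$ on $\Gamma$ and $F(Q)=1$. The functional $F\mapsto\int F\,d\nu-F(Q)\int F_0\,d\nu$ is nonnegative on functions which are nonnegative on $\Gamma$. By M. Riesz's extension theorem, it is represented by a positive measure $\nu'$.

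This measure is carried by the zeros of $F_0$, so it is a rule. By assertion 1, $F_0$ has $N$ double zeros on $\Gamma$, which exhaust its divisor. Therefore $\log|F_0(z)|-U(z)-U(\bar z)$ is constant. Hence $F_0$ is proportional to $|q|^2$ on $\Gamma\cup\{Q\}$, and (6.1) follows.

3. Let $m''=\min(m,m')$ have sum $N-k$. The difference of the two rules annihilates the Chebyshev space $\mathcal U^0_{m'',a}$. It is thus zero, or has at least $2(N-k)$ sign changes around $\Gamma$. So either $T=T'$, or $N-k$ points of $T$ alternate with $N-k$ points of $T'$. We conclude with (3.2), since $\phi$ has bounded variation. □

**Lemma 6.2.** — *For large $N$, one can choose $(m,a)$ and a rule satisfying (6.1) so that $(T,m,a)$ is adapted and $\max w_i\lesssim N\min w_i$.*

*Proof.* — Choose a rule satisfying (6.1) for each $(m,a)$, with $a$ in a large fixed ball. Let $m(a)$ minimize the sum of the squared deviations of the $\log w_i$ from their mean, subject to $m_i\geqslant N/4$. Since $\log w_i=\log m_i!+O(N)$, we have $m_i(a)=N/3+O(N/\log N)$.

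Let $\Delta=\max\log w_i-\min\log w_i$, and transfer one unit of $m$ from the largest weight to the smallest. By Lemma 6.1, these two logarithms change by $\mp\log N+O(1)$, and the third by $O(1)$. The sum of squares changes by

$$-2\Delta\log N+2\log^2N+O(\Delta+\log N).$$

Minimality therefore gives $\Delta\leqslant\log N+O(1)$.

By (3.2), the map $\Psi(a)=(-\overline{c_i}/m_i(a))_i$ sends the ball into itself. We claim that its jumps are $O(1/N)$. Let $a_k\to a$. By (6.1) the masses of the rules are bounded. Along a subsequence, $m(a_k)=m'$ is thus constant and the rules converge to a rule for $(m',a)$, for which the bound on $\Delta$ still holds.

We compare this limit with the rule chosen for $(m(a),a)$. The two bounds on $\Delta$ and Lemma 6.1 give $|m'-m(a)|\log N\lesssim\log N+|m'-m(a)|$. Hence $|m'-m(a)|\lesssim1$, and the two vectors $c$ differ by $O(1)$. This proves the claim.

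Averaging $\Psi$ with a fine partition of unity and applying Brouwer's theorem, as in [11], we find $a$ with $|\Psi(a)-a|\lesssim1/N$. The corresponding triple is adapted. □

### 6.2. Reduction to $N$ atoms

We fix this triple, write $\mathcal S=\mathcal S_{m,a}$, and normalize $U$ so that $\max w_i=1$. We define

$$\frac1{\omega_j}=\nu'(\{t_j\})\,|q'(t_j)|^2,\qquad\Omega=\sum_j\omega_j .$$

For $f\in\mathcal B$, the function $r=f/q$ is multiplicative, with at most simple poles on $T$. Its residues $u_j$ satisfy

$$\|f\|_{\nu'}^2=\sum_j|u_j|^2/\omega_j,\qquad\|u\|_1^2\leqslant\Omega\,\|f\|^2_{\nu'} .\tag{6.2}$$

Applied to $ff^*$, (6.1) gives

$$\|f\|_\nu^2=\|f\|_{\nu'}^2+h\,|r(Q)|^2\qquad\text{for }f\in\mathcal S.\tag{6.3}$$

Let $\operatorname{cs}$ be the Jacobi function of the lattice. It has a simple pole of residue $1$ at $0$, is periodic along the real period and antiperiodic along the imaginary one. It is real on $\Gamma$, and purely imaginary without zero on the second real component. Put $\rho_u=\sum u_j\operatorname{cs}(t-t_j)$. Applied to $F_0\rho_u\rho_{\bar u}$, (6.1) gives

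$$\|q\rho_u\|_\nu^2=\sum_j\frac{|u_j|^2}{\omega_j}-h\Big|\sum_ju_jd_j\Big|^2,\qquad d_j=|\operatorname{cs}(Q-t_j)|\asymp1 .\tag{6.4}$$

The choice $u=\omega$ shows that

$$h\,\Omega\lesssim1.\tag{6.5}$$

On a fixed thin strip $\Sigma=\{|\operatorname{Im}t|<\delta_0\}$ around $\Gamma$, we can write

$$r=e^{i\varphi t}(\rho_{\tilde u}+\tilde r).\tag{6.6}$$

Here $\varphi$ is a bounded real number accounting for the character, $|\tilde u_j|=|u_j|$, and $\tilde r$ is holomorphic. Both $\tilde u$ and $\tilde r$ are linear in $f$.

**Lemma 6.3.** — *For $f\in\mathcal B$, we have $\sup_\Sigma|\tilde r|\lesssim\|u\|_1+\|f\|$. For $f\in\mathcal S$, we have $\|f\|\lesssim\|u\|_1+|r(Q)|$.*

*Proof.* — On $E_i$ write $r=r_i^++r_i^-$, where $r_i^+$ collects the positive powers in the Laurent expansion in $s_i-\overline{a_i}$. Then $r_i^+$ is entire in $s_i$, and $r_i^-$ is holomorphic at $P_i$. Let $\mathcal K$ be the complement in $\mathcal C$ of $\Sigma$ and of the parts $\{|s_i|>2R_0\}$ of the ends. Let $\kappa$ be any one of the values $r(Q)$, $r_i^-(P_i)$. We claim that

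$$\sup_{\mathcal K}|r|\lesssim\|u\|_1+|\kappa|+\sum_i\sup_{|s_i|\leqslant2R_0}|r_i^+|,\tag{6.7}$$

uniformly in the character and in $T$.

Otherwise, there is a sequence for which the left side is $1$ and the right side tends to $0$. By the maximum principle, the functions $\tilde r$ and $r_i^-$ stay bounded. Along a subsequence the characters converge, and these functions and $r$ converge to a holomorphic multiplicative function on all of $\overline{\mathcal C}$. The modulus of such a function is constant. Here it takes both values $1$ and $0$, a contradiction.

By Lemma 3.3 and Cauchy's estimates, $|r_i^-(P_i)|\lesssim\|f\|/\sqrt{w_i}$, and $|r_i^+|\lesssim\|f\|/\sqrt{Nw_i}\lesssim\|f\|$ for $|s_i|\leqslant2R_0$. We apply (6.7) at an end with $w_i=1$, and then the maximum principle in $\Sigma$. This gives the first assertion.

If $f\in\mathcal S$, then $r_i^+=0$. So (6.7) with $\kappa=r(Q)$ and the maximum principle bound $r$ on the ends. Lemma 3.3 then gives the second assertion. □

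We also need a Cauchy kernel. For $A,B\in\overline{\mathcal C}$, let $\vartheta_{A,B}$ be the multiplicative function with divisor $A-B$, unique up to a constant. By Abel's theorem, its character is identified with the point $A-B$ of the torus. Let $\chi$ be the character of $1/q$, and fix two points $Z_1,Z_2$ away from $\Sigma$ and from the ends. Given a point $P$, choose $Z\in\{Z_1,Z_2\}$ such that $\xi=\chi-Z+P$ is bounded away from $0$. We set

$$S_P(\cdot,y)=\text{const}\cdot\vartheta_{Z,P}\,\vartheta_{y+\xi,y},$$

normalized by residue $1$ at $y$. This function has character $\chi$, and its only other possible pole is a simple pole at $P$. Suppose that $y$ stays away from $P$, $Z_1$ and $Z_2$. By compactness, the residue at $P$ is then uniformly bounded, and so are $S_P$ and $\partial_yS_P$ away from the poles.

**Proposition 6.4.** — *We have $h+\lambda_N(\nu')\lesssim\lambda_N(\nu)$. For every design $X$, we have $\mathrm{Err}(X,\nu)\lesssim\mathrm{Err}(X,\nu')+h$.*

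*Proof.* — For $f\in\mathcal S$, Lemma 6.3, (6.2), (6.5) and (6.3) give $h\|f\|^2\lesssim\|f\|_\nu^2$. As $\dim\mathcal S=N$, we obtain $h\lesssim\lambda_N(\nu)$.

Now let $f\in\mathcal B$. By (6.4), (6.6) and Lemma 6.3,

$$\|f\|_{\nu'}^2\lesssim\|f\|_\nu^2+h\|f\|^2+h\|u\|_1^2.\tag{6.8}$$

We must remove the last term. Consider the Cauchy integrals of the $r_i^+$ against $S_{t_j}$ along the circles $|s_i|=2R_0$. They define a multiplicative function $\sigma_j$ on $\mathcal C$, of character $\chi$, such that $\sigma_j-r_i^+$ is holomorphic at each $P_i$. Its only possible pole in $\mathcal C$ is a simple pole at $t_j$. Its residue there and its values on $\partial\Sigma$ are $O(\|f\|)$.

Let $g=q\sum_j(\omega_j/\Omega)\sigma_j$. By (6.2), $\|g\|_{\nu'}^2\lesssim\|f\|^2/\Omega$. Decomposing $g/q$ as in (6.6) and using (6.4) and (6.5), we get the same bound for $\|g\|_\nu^2$. Since $f-g\in\mathcal S$, (6.3) gives $\|f-g\|_{\nu'}\leqslant\|f-g\|_\nu$. Hence $\|f\|_{\nu'}^2\lesssim\|f\|_\nu^2+\|f\|^2/\Omega$, and

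$$h\|u\|_1^2\leqslant h\,\Omega\,\|f\|^2_{\nu'}\lesssim\|f\|^2_\nu+h\|f\|^2 .$$

Together with (6.8) and (2.1), this yields $\lambda_N(\nu')\lesssim\lambda_N(\nu)+h\lesssim\lambda_N(\nu)$.

Finally, $\mathrm{Err}(X,\nu)$ is the sum of the $\|f\|_\nu^2$ over an orthonormal basis of the functions vanishing on $X$. By (6.4), the first term of (6.6) contributes $O(\mathrm{Err}(X,\nu'))$. At each point of $\Gamma$, the sum of the $|\tilde r|^2$ is the squared norm of a linear form. It is $\lesssim\Omega\,\mathrm{Err}(X,\nu')+1$ by Lemma 6.3 and (6.2). We integrate against $|q|^2d\nu$, whose mass is $h$, and conclude with (6.5). □

### 6.3. Removal of one point

**Proposition 6.5.** — *There is a design $X\subset\Gamma$ of $N-1$ points with $\mathrm{Err}(X,\nu')\lesssim\sqrt N\,\lambda_N(\nu')$.*

*Proof.* — Number the ends so that $w=\min w_i$ is attained at $P_1$. Then $w\leqslant1\lesssim Nw$. Let $\Theta_j$ be the least value of $\|f\|^2$ among the $f\in\mathcal B$ with $|u_j|=1$ and $u_l=0$ for $l\neq j$. We first show that

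$$w\lesssim\Theta_j\lesssim Nw.\tag{6.9}$$

The upper bound follows from Lemma 3.3 applied to $qS_{P_1}(\cdot,t_j)$. For the lower bound, choose $i\in\{1,2\}$ such that $P_i-\chi$ is bounded away from $t_j$. Normalize $\vartheta=\vartheta_{P_i-\chi,P_i}$ by $|\vartheta(t_j)|=1$. The differential $r\vartheta\,dt$ is single-valued, and its only residue in $\mathcal C$ has modulus $1$. On each end $|\vartheta\,dt|\lesssim|ds|/|s|$. Integration over the circles of Lemma 3.3 therefore gives $1\lesssim\|f\|/\sqrt w$.

The numbers $\omega_j\Theta_j$ are the diagonal entries of the inverse of the weighted Gram matrix of $\nu'$. Thus $\sum\omega_j\Theta_j\geqslant1/\lambda_N(\nu')$. Cut $\Gamma$ into $O(1/\epsilon)$ arcs of length at most $\epsilon=\delta/\sqrt N$, where $\delta$ is a small constant.

Choose the arc which carries the largest part of this sum, and let $I$ be the set of the indices of its atoms. Let $k\in I$ maximize $\Theta_j$ on $I$, and put $\Omega_I=\sum_{j\in I}\omega_j$. Then

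$$\Omega_I\Theta_k\gtrsim\epsilon/\lambda_N(\nu').\tag{6.10}$$

Set $\theta_j=\omega_j/\Omega_I$ and $\varrho(t)=\sum_{j\in I}\theta_j/(t-t_j)$. The function $\varrho$ has $|I|-1$ simple zeros, which lie between the $t_j$, $j\in I$. We let $X$ consist of these zeros and of the $t_j$, $j\notin I$.

Let $f\in\mathcal B$ vanish on $X$. Then $r$ has poles only at the $t_j$, $j\in I$. We fix determinations on the disc $|t-t_k|<\delta_0$. There $\psi=r/\varrho$ is holomorphic, and $u_j=\theta_j\psi(t_j)$.

Put $\mathsf m=\max_{j\in I}|\psi(t_j)|$, so that $\|u\|_1\leqslant\mathsf m$. By (6.6) and Lemma 6.3, $|\psi|\lesssim\mathsf m+\|f\|$ on the boundary of the disc. Cauchy's estimate for $\psi'$ gives

$$\mathsf m\leqslant\Big|\sum_ju_j\Big|+O\big(\epsilon(\mathsf m+\|f\|)\big).$$

Next, consider

$$f_1=f-q\sum_{j\in I}u_j\big(S_{P_1}(\cdot,t_j)-S_{P_1}(\cdot,t_k)\big).$$

The only possible pole of $f_1/q$ in $\mathcal C$ is $t_k$, with residue $\sum u_j$. By Lemma 3.3,

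$$\sqrt{\Theta_k}\,\Big|\sum_ju_j\Big|\leqslant\|f_1\|\leqslant\|f\|+O\big(\epsilon\sqrt{Nw}\,\mathsf m\big).$$

Combining these inequalities with the upper bound in (6.9), we obtain

$$\sqrt{\Theta_k}\,\mathsf m\leqslant\|f\|+O\big(\delta\sqrt w\,(\mathsf m+\|f\|)\big).$$

Since $w\lesssim\Theta_k$ and $w\leqslant1$, a small enough $\delta$ gives $\mathsf m^2\lesssim\|f\|^2/\Theta_k$. It follows from (2.1) and (6.10) that

$$\mathrm{Err}(X,\nu')\lesssim\sum_{j\in I}\frac{\theta_j^2}{\omega_j\Theta_k}=\frac1{\Omega_I\Theta_k}\lesssim\sqrt N\,\lambda_N(\nu').\qquad\square$$

Propositions 6.4 and 6.5 give $\mathrm{Err}^{dis}_n(\nu)\lesssim\sqrt N\,\lambda_N(\nu)\leqslant\sqrt N\,\mathrm{Err}^{trc}_n(\nu)$. This completes the proof of Theorem 2.1.

## 7. Examples

### 7.1. The circle

On the circle of radius $R$ considered in [7], the Fourier coefficients of $K$ are $g_k=e^{-\beta}I_k(\beta)$, where $\beta=2R^2/\sigma^2$ and $I_k$ is the modified Bessel function. This is the law of the difference of two independent Poisson variables, so it is log-concave. Proposition 4.1 thus applies directly and gives, for all $n$,

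$$\mathcal R_n\leqslant1+\Big(\sum_{k\in\mathbb Z}\sqrt{I_k(\beta)/I_0(\beta)}\Big)^2 .$$

The bound tends to $2$ as $R/\sigma\to0$. This limit cannot be improved: for arc length and $n=1$, the ratio equals $(1-\sum g_k^2)/(1-g_0)$, which also tends to $2$.

### 7.2. Cubics and quartics

The oval of $x_1x_2(1-x_1-x_2)=1/54$, a rounded triangle, satisfies C-i and C-ii with $\gamma=\frac12$. The convex curves $x_1^4+x_2^4=1$ and

$$x_1^2+x_2^2+\epsilon(x_1^4+x_2^4)=1,\qquad\epsilon>0,$$

satisfy them with $\gamma=1$. The boundedness found on the circle is therefore destroyed by arbitrarily small perturbations of the boundary.

*Remark 7.1.* — The lower bounds use specially constructed measures, and they do not decide the behavior of arc length on curves of degree at least $3$. We have not treated the lower bounds for other residues of $n$ modulo $4$, the uniformity of the constants in $\sigma$, or singular curves.
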